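# The least stringent association signs that are transitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a notion of positive association transitive if it implies positive quadrant dependence and passes from $(X,Y)$ and $(Y,Z)$ to $(X,Z)$ whenever $X$ and $Z$ are independent given $Y$. Total positivity and stochastic monotonicity are transitive, but very stringent. We ask how much of this stringency is necessary. Among the $k\times k$ tables with uniform margins that are infinitesimally close to independence, the largest proportion that a transitive notion can call positive is $\exp\{-(\sqrt{3/2}-1+o(1))\,k\ln k\}$ as $k\to\infty$. An explicit criterion attains this exponent, whereas stochastic monotonicity accepts at most $\exp(-k^2/3)$ for large $k$. We also construct a transitive notion for arbitrary real variables that is symmetric, preserved by non-decreasing recoding and by reversal of both scales, implied by total positivity, and maximal: admitting any further distribution destroys transitivity. Its exponent has the optimal order $k\ln k$. Finally, we describe all maximal transitive notions for finite tables in terms of convex cones.

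## 1. Introduction

Suppose that one study finds a positive association between a dose $X$ and a marker $Y$, and another finds a positive association between the marker and an outcome $Z$. Even if $X$ and $Z$ are independent given $Y$, the dose may be negatively associated with the outcome. Whether the two findings can be chained depends on what the studies mean by "positive".

Jiang, Ding and Geng (2015) examined four meanings. The density association (total positivity of order two) and the distribution association (stochastic monotonicity) are transitive. The weaker expectation association and correlation are not. They concluded that transitivity improves with stringency. This leaves a practical difficulty, because a criterion that few tables satisfy is seldom of use. How weak can a transitive association be?

Later work has treated particular criteria. Siburg and Strothmann (2021) studied stochastically monotone copulas under composition, and Ansari and Ritter (2024) used them on Markov trees. Fuchs and Wang (2026) studied the composition of a property lying between the density and distribution associations. Carter (2022) pointed out that sign propagation in qualitative probabilistic networks wrongly treats the distribution association as symmetric. He considered two symmetric replacements, total positivity and stochastic monotonicity in both directions, and left the choice of a definition open. All these criteria are at least as stringent as the distribution association.

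In this paper we optimize over all transitive notions, and obtain two main results.

The first is the exact exponential cost of transitivity. We measure a notion by the proportion of $k\times k$ tables that it accepts, among those with uniform margins near independence. The best possible proportion is $\exp\{-(c_*+o(1))k\ln k\}$, where $c_*=\sqrt{3/2}-1\approx0.2247$. A criterion built on the maximin scores of Abelson and Tukey (1963) attains this exponent. For the distribution association the exponent is at least of order $k^2$, so most of its stringency is not needed for transitivity.

The second is a symmetric transitive notion that cannot be weakened. It meets the requirements that Kimeldorf and Sampson (1989) set for positive dependence, and it is strictly weaker than both of Carter's candidates. Its exponent has the optimal order, although we do not show that it has the optimal constant.

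Section 2 defines transitivity and stringency for classes of tables. Section 3 states the main results. Section 4 relaxes conditional independence, Section 5 gives an illustration, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Classes of tables and their stringencies

A *margin* $p$ is a vector of $k\ge2$ positive probabilities on ordered categories. A *score* is a function of the category with mean zero. The scores form a Euclidean space $H_p$, with covariance as the inner product $\langle f,g\rangle$ and with norm $|f|$. Let $M_p$ be the cone of non-decreasing scores. The dual of a cone $C$ is $C^*=\{f:\langle f,g\rangle\ge0\text{ for all }g\in C\}$.

For a cut point $s=1,\dots,k-1$, put $F_s=p_1+\dots+p_s$, and let $e_s$ be the standardized indicator of the categories above $s$. The $e_s$ form a basis of $H_p$ and generate $M_p$. They satisfy
$$
\langle e_s,e_t\rangle=\exp(-|\sigma_s-\sigma_t|),\qquad \sigma_s=\tfrac12\ln\frac{F_s}{1-F_s}. \tag{1}
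$$
In particular, $M_p\subset M_p^*$.

A *table* is the joint distribution of a pair $(X,Y)$ with margins $p$ and $q$. We identify it with the linear map
$$
T:H_q\to H_p,\qquad Tg=E\{g(Y)\mid X\},
$$
so that $\langle f,Tg\rangle=\operatorname{cov}\{f(X),g(Y)\}$. Independence is $T=0$, and every sufficiently small linear map is a table. The table of $(Y,X)$ is the adjoint $T^*$. If $(Y,Z)$ has table $T'$ and $X\perp Z\mid Y$, then $(X,Z)$ has table $TT'$.

We write $\|T\|$ for the operator norm and $|T|$ for the Hilbert–Schmidt norm. Thus $|T|^2$ is Pearson's mean square contingency. We also write $(f\otimes g)x=\langle g,x\rangle f$.

A table is *positively quadrant dependent* (PQD) if $TM_q\subset M_p^*$, that is, if the covariance is non-negative under all non-decreasing scorings. It has a non-negative *distribution association* if $TM_q\subset M_p$. We call a linear map $K:H_q\to H_p$ *doubly monotone* if $KM_q\subset M_p$ and $K^*M_p\subset M_q$. A table with a non-negative density association is doubly monotone (Lehmann, 1966).

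**Definition 1.** A class $\mathcal P$ of tables is *transitive* if its members are PQD, and if $TT'\in\mathcal P$ whenever $T,T'\in\mathcal P$ and the product is defined. It is *maximal* if no transitive class strictly contains it.

**Definition 2.** Consider the $k\times k$ tables with uniform margins and $|T|\le\delta$. The *acceptance proportion* $\omega_k(\mathcal P)$ is the upper limit, as $\delta\downarrow0$, of the proportion of these tables that belong to $\mathcal P$, measured by outer Lebesgue measure.

Let $G$ be a random operator with independent standard normal entries in an orthonormal basis. If $\mathcal P$ is determined by a closed convex cone $S$ of operators, then $\omega_k(\mathcal P)=P(G\in S)$.

This number has a sampling interpretation. Take $N$ observations on two independent continuous variables, and cut each variable at its sample quantiles into $k$ equal groups. The observed table satisfies $\sqrt N\,\hat T\to G$ in distribution, which is the limit behind the chi-squared test. So $\omega_k$ is the limiting chance of observing a positive table. For the sign of a correlation coefficient it is $1/2$.

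We need one special score. The *maximin score* $w_p$ is defined by $\langle w_p,e_s\rangle=1$ for all $s$. Explicitly, with $F_0=0$ and $F_k=1$,
$$
w_p(i)=\Big[\{F_{i-1}(1-F_{i-1})\}^{1/2}-\{F_i(1-F_i)\}^{1/2}\Big]\Big/p_i .
$$
It lies in $M_p$ because $\{u(1-u)\}^{1/2}$ is concave. For a uniform margin it is the contrast of Abelson and Tukey (1963). Expanding in the $e_s$ and using the triangle inequality gives
$$
|m|\le\langle w_p,m\rangle\qquad(m\in M_p). \tag{2}
$$

## 3. Transitive classes with conditional independence

### 3.1 All maximal classes

A *cone system* $C$ assigns to each margin a closed convex cone with $M_p\subset C_p\subset M_p^*$. It defines the class
$$
\mathcal P(C)=\{T:TC_q\subset C_p\}.
$$

**Theorem 1.** *(Maximal classes)*

1. *Each $\mathcal P(C)$ is transitive. If $(X,Y)$ lies outside it, there is a Markov chain $W,X,Y,Z$, with $W$ and $Z$ binary, such that $(W,X)$ and $(Y,Z)$ lie in $\mathcal P(C)$ but $\operatorname{cov}(W,Z)<0$.*
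2. *Every transitive class is contained in some $\mathcal P(C)$.*

*Hence the maximal classes are exactly the $\mathcal P(C)$. Such a class is symmetric in the two variables if and only if $C_p=C_p^*$ for every $p$.*

Invariant cones are a standard tool for monotone Markov chains and for matrix semigroups (Keilson and Kester, 1977; Rodman, Seyalioglu and Spitkovsky, 2010), and the proof follows that tradition. The distribution association is $\mathcal P(M)$, so no table can be added to it. The next result shows that quite different classes are nevertheless much larger.

### 3.2 The least stringent transitive association

Let $L_p$ consist of zero and the scores whose correlation with $w_p$ is at least $1/\sqrt2$. This is a circular cone of half-angle $45^\circ$, so $L_p^*=L_p$. The same angle underlies the familiar bound for the transitivity of large correlations (Langford, Schwertman and Owens, 2001).

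**Definition 3.** A table has a non-negative *maximin association* if
$$
\operatorname{cov}\{f(X),g(Y)\}\ge0\quad\text{for all }f\in M_p\cup L_p,\ g\in M_q\cup L_q .
$$
We denote this class by $\mathcal L$.

**Theorem 2.** *(Least stringency) Let $c_*=\sqrt{3/2}-1$, and let $k\to\infty$.*

1. *Uniformly over transitive classes, $\omega_k(\mathcal P)\le\exp\{-(c_*-o(1))k\ln k\}$. This bound holds even if we require only that the product of any two members of $\mathcal P$ be PQD.*
2. *The class $\mathcal L$ is transitive, and $\omega_k(\mathcal L)=\exp\{-(c_*+o(1))k\ln k\}$.*
3. *For large $k$, the distribution association, and therefore the density association, has $\omega_k\le\exp(-k^2/3)$.*

By parts 1 and 2, protecting the sign along chains of every length costs no more, to first order in the exponent, than protecting it across one intermediate variable.

Jiang et al. (2015, Section 5.2) remarked that transitivity is harder to obtain for tests than for signs. Our argument also shows how strong a signal must be before the observed table is itself positive. We use the normal approximation in which the rescaled table is $\Theta+G$, so that $|\Theta|^2$ is the noncentrality of the chi-squared statistic. A class *accepts* an operator if it contains all small positive multiples of that operator.

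**Corollary 1.** *Fix $0<\epsilon<1/2$, take uniform margins, and let $k\to\infty$.*

1. *If $|\Theta|^2\le(\frac12-\epsilon)k\ln k$, the probability that a maximal class accepts $\Theta+G$ tends to zero, uniformly over $\Theta$ and the class.*
2. *For some $\Theta$ with $|\Theta|^2\le(\frac12+\epsilon)k\ln k$, the probability that $\mathcal L$ accepts $\Theta+G$ tends to one.*
3. *For the distribution association, the probability tends to zero whenever $|\Theta|^2\le k^2/4$.*

The chi-squared test needs a noncentrality of order $k$ to detect any dependence. In the most favourable direction, observing a transitive association therefore costs only a further logarithmic factor.

### 3.3 A symmetric association that cannot be weakened

The class $\mathcal L$ does not contain every totally positive table. For example, the table of $X=Y$ fails when the margin is uniform and $k$ is large. We would like a maximal class that contains all these tables, is symmetric, and survives the merging of adjacent categories.

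By Theorem 1, symmetry requires self-dual cones. Barker and Foran (1976) showed that a cone contained in its dual can be enlarged to a self-dual cone. Here the enlargement must also be invariant under all doubly monotone maps between all margins. We achieve this by repeatedly averaging a cone with its dual, in the spirit of the geometric mean of convex bodies of Milman and Rotem (2017).

Let $B^0_p$ be the closed convex cone generated by the vectors
$$
K(w_q+g),\qquad |g|\le1/3, \tag{3}
$$
where $q$ is any margin, $g\in H_q$, and $K:H_q\to H_p$ is doubly monotone. Let $B^{i+1}_p$ be the closed convex cone generated by the vectors $x+v$ such that, for some $t\ge1$,
$$
x\pm v/t\in B^i_p\qquad\text{and}\qquad x\pm tv\in(B^i_p)^* . \tag{4}
$$
Let $B_p$ be the closure of $\bigcup_iB^i_p$.

**Definition 4.** A table has a non-negative *self-dual association* if $TB_q\subset B_p$. A pair of real variables has this property if it holds for every table obtained by grouping each variable into finitely many intervals. Intervals of probability zero and groupings with a single category are ignored.

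**Theorem 3.** *(Self-dual association) The self-dual association has the following properties, both for tables and for arbitrary pairs of real variables.*

1. *It implies PQD, and it passes from $(X,Y)$ and $(Y,Z)$ to $(X,Z)$ when $X\perp Z\mid Y$.*
2. *It is maximal: any pair without it is the middle link of a chain as in Theorem 1(1).*
3. *It holds when each variable is stochastically increasing in the other. In particular, it holds under total positivity, independence and comonotonicity.*
4. *It passes from $(X,Y)$ to $(Y,X)$, to $(-X,-Y)$, and to $(\phi(X),\psi(Y))$ for non-decreasing $\phi$ and $\psi$. It is preserved under convergence in distribution.*

*Moreover, its acceptance proportion is $\exp(-\lambda_kk\ln k)$, where $c_*-o(1)\le\lambda_k=O(1)$.*

Call $(X,Y)$ negatively associated if $(X,-Y)$ has a non-negative self-dual association. By parts 1 and 4, signs then multiply along a Markov chain, in whichever direction each link was studied.

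The construction also gives an explicit sufficient condition. A table has the property if
$$
T=K+\beta\,w_p\otimes w_q+R,\qquad K\text{ doubly monotone},\quad \|R\|\le\beta/9 . \tag{5}
$$
Thus a monotone trend can absorb a remainder of arbitrary shape.

## 4. Transitivity without conditional independence

These criteria remain useful when $X$ and $Z$ have a non-negative direct association.

**Corollary 2.** *Suppose that the tables of $(X,Y)$ and $(Y,Z)$ belong to the same transitive class, and that $X$ and $Z$ are PQD conditionally on each value of $Y$. Then $X$ and $Z$ are PQD.*

The two links are marginal tables, so they can come from separate studies of the same population. Theorems 5 to 7 of Jiang et al. (2015) require the association of $Y$ and $Z$ conditionally on $X$, and in return reach conclusions at their own levels of stringency.

## 5. Illustration

For three categories the two new associations coincide and have a closed form. The reflection exchanging $e_1$ and $e_2$ is doubly monotone. Hence $B_p$ is a self-dual plane sector symmetric about $w_p$, which forces $B_p=L_p\supset M_p$.

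For uniform margins, take the standardized linear and quadratic scores $f_1=\sqrt{3/2}\,(-1,0,1)$ and $f_2=(1,-2,1)/\sqrt2$. Let $r_{ij}$ be the correlation of $f_i(X)$ and $f_j(Y)$. The cone $L_p$ is generated by $f_1\pm f_2$, so the criterion is
$$
r_{11}+r_{22}\ge|r_{12}+r_{21}|,\qquad r_{11}-r_{22}\ge|r_{12}-r_{21}| . \tag{6}
$$

**Example 1.** Consider the distribution proportional to the following counts.

| | $Y=1$ | $Y=2$ | $Y=3$ |
|---|---|---|---|
| $X=1$ | 11 | 12 | 1 |
| $X=2$ | 12 | 8 | 4 |
| $X=3$ | 1 | 4 | 19 |

Here $P(Y=1\mid X=1)<P(Y=1\mid X=2)$, and the table is symmetric. So the density association fails, and the distribution association fails in both directions. However, $r_{11}=7/12$, $r_{12}=r_{21}=\sqrt3/6$ and $r_{22}=0$, which satisfy (6). By Theorem 3, this table can be chained with any totally positive links, or with further copies of itself, and the endpoints remain PQD.

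## 6. Discussion and extensions

Theorem 2 makes the relation between stringency and transitivity exact near independence. Transitivity does force stringency, but at the order $k\ln k$ rather than $k^2$. Theorem 3 shows that symmetry, maximality and invariance under recoding can be added without changing this order.

The results have limitations. The acceptance proportion is local: the sample size grows first, and then $k$. We make no claim about the proportion among all tables, or about the accuracy of the asymptotic formula for small $k$. Beyond three categories, the self-dual association is defined by a limit and we have no closed form for it. We do not claim that it is the only class with the properties in Theorem 3. Finally, our results concern chains, and networks in which a variable has several parents need further conditions.

## Appendix

Write $D(\cdot\|\cdot)$ for relative entropy, $h$ for differential entropy, and $\gamma$ for the standard normal law on $\mathbb R^d$. We use four published results.

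* **(F1)** If $\mu$ is centred, then $W_2(\mu,\nu)^2\le2D(\mu\|\gamma)+2D(\nu\|\gamma)$ for every $\nu$, where $W_2$ is the quadratic Wasserstein distance (Fathi, 2018, Theorem 1.1).
* **(F2)** Let $\gamma_a$ be the law of two standard normal vectors with cross-covariance $aI$, where $0\le a<1$. If $Q$ has margins $Q_1$ and $Q_2$, then $D(Q\|\gamma_a)\ge\{D(Q_1\|\gamma)+D(Q_2\|\gamma)\}/(1+a)$. This is the entropy form of Nelson's (1973) hypercontractive inequality; see Carlen and Cordero-Erausquin (2009) for the duality.
* **(F3)** A normal vector with identity covariance, conditioned on a convex set of positive probability, has covariance at most $I$ (Brascamp and Lieb, 1976).
* **(F4)** The norm of a standard normal $a\times b$ matrix exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

Data processing and the Cauchy–Schwarz inequality give, respectively,
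$$
Q(S)\ln\frac1{P(S)}\le D(Q\|P)+\ln2,\qquad P(\Theta+G\in S)^2\le e^{|\Theta|^2}P(G\in S). \tag{7}
$$

For any margin, put $\delta_s=\sigma_s-\sigma_{s-1}$ for $s\ge2$. By (1), the vectors
$$
u_1=e_1,\qquad u_s=(e_s-e^{-\delta_s}e_{s-1})/(1-e^{-2\delta_s})^{1/2}
$$
form an orthonormal basis. Expanding $w_p$ in this basis gives
$$
|w_p|^2=1+\sum_s\tanh(\delta_s/2). \tag{8}
$$
For the uniform margin we omit the subscript $p$ and put $n=k-1$. Then
$$
\delta_s=\tfrac12\ln\frac s{s-1}+\tfrac12\ln\frac{k-s+1}{k-s}.
$$
Hence $\delta_s\le\ln2$, $\sum\delta_s=\ln n$, $\sum\delta_s^2=O(1)$ and $|w|^2=\frac12\ln k+O(1)$.

### Proof of Theorem 1

The class $\mathcal P(C)$ is closed under products, and its members satisfy $TM_q\subset C_p\subset M_p^*$. So it is transitive.

If $T\notin\mathcal P(C)$, separation gives $g\in C_q$ and $f\in C_p^*$ with $\langle f,Tg\rangle<0$. For a binary margin, $M$, $C$ and $M^*$ all equal the half-line generated by a unit score $e$. For small $\eta>0$, the maps $\eta\,e\otimes f$ and $\eta\,g\otimes e$ are therefore tables in $\mathcal P(C)$. Their product with $T$ in the middle is $\eta^2\langle f,Tg\rangle\,e\otimes e$, which has negative correlation. This proves part 1 and the maximality of $\mathcal P(C)$.

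Given a transitive $\mathcal P$, let $C_p$ be the closed convex cone generated by $M_p$ and all $Tm$, where $T\in\mathcal P$ has first margin $p$ and $m$ is non-decreasing. The PQD property gives $C_p\subset M_p^*$. Closure under products gives $\mathcal P\subset\mathcal P(C)$.

Finally, the tables $\eta\,g\otimes e$ in $\mathcal P(C)$ determine $C$, and the adjoints of the members of $\mathcal P(C)$ form $\mathcal P(C^*)$. This proves the statement about symmetry. ∎

### Proof of Theorem 2(1)

The following lemma shows that a random positive table must have either a large mean or fluctuations of low entropy.

**Lemma 1.** *For each $\epsilon>0$, the following holds for all large $k$. Let $S$ be a closed convex set of operators on $H$ such that*
$$
\langle Te_s,T'^*e_t\rangle\ge0\qquad\text{for all }T,T'\in S\text{ and all }s,t. \tag{9}
$$
*Let $A$ have the law of $\Theta_0+G$ conditioned to lie in $S$, where this event has positive probability. Put $\Theta=E(A)$. Then there is $y\in(0,1]$ such that*
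$$
\frac{|\Theta|^2}{k\ln k}\ge\frac y2-\epsilon,\qquad
\frac{D(A-\Theta\|G)}{k\ln k}\ge\min\Big\{\frac{(1-y)^2}{2y},1\Big\}-\epsilon .
$$

*Proof. Step 1: a grid of cut points.* Fix a small $\Delta>0$. Apart from a bounded number at each end, the $\delta_s$ are at most $\Delta^2$. So for large $k$ we can choose cut points $s_0<\dots<s_{m+1}$ whose successive $\sigma$-gaps lie in $[\Delta,\Delta+\Delta^2]$, with
$$
(1-\Delta)\ln k\le m\Delta\le\ln k .
$$
Write $v_j=e_{s_j}$. Let $\Pi$ project onto the orthogonal complement of these $m+2$ vectors, which has dimension $d=n-m-2$. Define
$$
\xi_j=\Pi(A-\Theta)v_j,\qquad \xi'_j=\Pi(A-\Theta)^*v_j .
$$
These vectors are centred and have finite entropy. Define $r_j>0$ by $h(\xi_j)=\frac d2\ln(2\pi e\,r_j^2)$, and define $r'_j$ likewise from $\xi'_j$. The normal law maximizes entropy for a given second moment, so (F3) gives
$$
dr_j^2\le E|\xi_j|^2\le d,
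$$
and similarly for $r'_j$. Put $y=(\prod_{j=1}^mr_jr'_j)^{1/m}\le1$.

*Step 2: the mean.* Fix $i$ and $j$, and apply (F1) to $\xi_i/r_i$ and $-\xi'_j/r'_j$. Each has the entropy of $\gamma$, so its relative entropy is half its second moment minus $d/2$. Expanding the squared distance shows that the optimal coupling satisfies
$$
E\langle\xi_i,\xi'_j\rangle\le-d\,r_ir'_j .
$$
Extend this to a coupling of two copies $A_1,A_2$ of $A$, with $\xi_i$ computed from $A_1$ and $\xi'_j$ from $A_2$. By (F3) and the Cauchy–Schwarz inequality, the remaining $m+2$ centred coordinates contribute at most $m+2$ to the expected inner product. Thus (9) gives
$$
0\le E\langle A_1v_i,A_2^*v_j\rangle\le\langle\Theta v_i,\Theta^*v_j\rangle-d\,r_ir'_j+m+2 .
$$
Sum over $1\le i,j\le m$, and put $v=\sum_{j=1}^mv_j$. By (1), $|v|^2\le m\coth(\Delta/2)$. The arithmetic–geometric mean inequality now gives
$$
|\Theta|^2\,m\coth(\Delta/2)\ge\langle\Theta v,\Theta^*v\rangle\ge m^2(dy-m-2).
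$$
Hence $|\Theta|^2\ge\{y/2-O(\Delta)-o(1)\}k\ln k$.

*Step 3: the fluctuations.* The sequences $(\Pi Gv_j)$ and $(\Pi G^*v_j)$ depend on disjoint blocks of $G$, so they are independent. By (1), each is a Gaussian Markov chain in $\mathbb R^d$ with standard normal margins. Call its law $\Gamma$. Data processing and superadditivity give
$$
D(A-\Theta\|G)\ge D(\xi\|\Gamma)+D(\xi'\|\Gamma). \tag{10}
$$
Let $D_j$ and $D_{j,j+1}$ be the relative entropies of $\xi_j$ and $(\xi_j,\xi_{j+1})$ with respect to the corresponding margins of $\Gamma$. Since $\Gamma$ is Markov, the chain rule and convexity give
$$
D(\xi\|\Gamma)\ge D_0+\sum_{j=0}^m(D_{j,j+1}-D_j)\ge\sum_{j=0}^mb_j,\qquad b_j=D_{j,j+1}-\tfrac12(D_j+D_{j+1}).
$$

Fix $j$, and let $\delta$ be the $\sigma$-gap between $s_j$ and $s_{j+1}$. Put
$$
\rho=e^{-\delta},\quad h_2=h(\xi_j,\xi_{j+1}),\quad h_1=h(\xi_j)+h(\xi_{j+1}),
$$
$$
U=E|\xi_j-\xi_{j+1}|^2,\quad V=E|\xi_j|^2+E|\xi_{j+1}|^2 .
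$$
Writing out the normal densities gives
$$
b_j=-h_2+\frac{h_1}2+\frac d2\ln\{2\pi(1-\rho^2)\}+\frac U{4\sinh\delta}+\frac V4\tanh\frac\delta2 .
$$
Take $\kappa\in[1,4]$, $a=e^{-\kappa\delta}$ and $\tau^2=\sinh\delta/\sinh(\kappa\delta)$. Apply (F2) to $(\xi_j,\xi_{j+1})/\tau$. The terms in $V$ cancel, leaving
$$
-h_2+\frac U{4\sinh\delta}\ge-\frac{h_1}{1+a}-\frac{ad}{1+a}\ln(2\pi\tau^2)-\frac d2\ln(1-a^2).
$$
We have $(1-\rho^2)/(1-a^2)=\tau^2\rho/a$ and $h_1=d\ln(2\pi e\,r_jr_{j+1})$. Also $V\ge d(r_j^2+r_{j+1}^2)$. Therefore
$$
\frac{b_j}d\ge-\frac12\tanh\Big(\frac{\kappa\delta}2\Big)\ln\frac{e\,r_jr_{j+1}}{\tau^2}+\frac{(\kappa-1)\delta}2+\frac{r_j^2+r_{j+1}^2}4\tanh\frac\delta2 .
$$

Now use $\delta=\Delta+O(\Delta^2)$, $\tau^2=\kappa^{-1}+O(\Delta^2)$ and $\ln r_j\le0$. Sum over $j$, and discard the non-negative terms involving $r_0$ and $r_{m+1}$. Add the same bound for $\xi'$, noting that the average of $r_j^2+r_j'^2$ is at least $2y$. By (10), uniformly in $\kappa\in[1,4]$,
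$$
\frac{D(A-\Theta\|G)}{dm\Delta}\ge\{1-O(\Delta)\}\frac\kappa2\ln\frac1y+\frac y2+\kappa-1-\frac\kappa2\ln(e\kappa)-O(\Delta)-o(1).
$$
If $y\ge1/4$, take $\kappa=1/y$. The right side is then $(1-y)^2/(2y)-O(\Delta)-o(1)$. If $y<1/4$, take $\kappa=4$, which gives at least $1-O(\Delta)-o(1)$. Since $dm\Delta\ge\{1-\Delta-o(1)\}k\ln k$, choosing $\Delta$ small proves the lemma. ∎

In the setting of Lemma 1, the form of the normal density gives
$$
-\ln P(\Theta_0+G\in S)=D(A\|\Theta_0+G)=\tfrac12|\Theta-\Theta_0|^2+D(A-\Theta\|G). \tag{11}
$$

Suppose that products of two members of $\mathcal P$ are PQD. Then its $k\times k$ members with uniform margins satisfy (9). Let $J$ be the closed convex cone generated by their vectors $Te_s$. They all lie in the closed convex cone
$$
S=\{T:Te_s\in J\text{ and }T^*e_s\in J^*\text{ for all }s\},
$$
which also satisfies (9). Hence $\omega_k(\mathcal P)\le P(G\in S)$, and we may assume that this probability is positive. Apply Lemma 1 and (11) with $\Theta_0=0$. The result follows because $c_*<1$ and
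$$
\frac y4+\frac{(1-y)^2}{2y}=\frac{3y}4+\frac1{2y}-1\ge\sqrt{3/2}-1 .\qquad∎
$$

### Proof of Theorem 2(2)

A table belongs to $\mathcal L$ exactly when it maps $M_q+L_q$ into $(M_p+L_p)^*=M_p^*\cap L_p$. The latter cone is contained in $M_p+L_p$. So $\mathcal L$ is closed under products, and its members are PQD. It remains to bound $\omega_k(\mathcal L)$ from below, which we do by a change of measure.

Fix $\kappa\ge1$ and $\eta>0$. Define a positive definite operator $\Sigma$ on $H$ by
$$
\langle e_s,\Sigma e_t\rangle=\kappa^{-1}\exp(-\kappa|\sigma_s-\sigma_t|).
$$
The function $e^{-|x|}-\kappa^{-1}e^{-\kappa|x|}$ has Fourier transform $2/(1+z^2)-2/(\kappa^2+z^2)\ge0$. Hence $\Sigma\le I$. Put
$$
\ell=w/|w|,\qquad \alpha=(1+\eta)\sqrt{n/\kappa},\qquad N=\Sigma^{1/2}G\Sigma^{1/2},\qquad A=\alpha\,\ell\otimes w+N .
$$

*Acceptance of $A$.* We have $|Ne_s|\le|G\Sigma^{1/2}e_s|$, and $G\Sigma^{1/2}e_s$ is normal with covariance $I/\kappa$. Normal tail bounds and (F4) show that, with probability tending to one, for all $s$ and $t$,
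$$
|Ne_s|\le(1+\eta/2)\sqrt{n/\kappa},\qquad |\langle\ell,Ne_s\rangle|\le\ln k,\qquad|\langle e_t,Ne_s\rangle|\le\ln k,\qquad\|N\|\le3\sqrt n .
$$
The same holds for $N^*$. On this event, for large $k$, we check the three types of inequality in Definition 3.

* We have $\langle e_t,Ae_s\rangle\ge\alpha/|w|-\ln k>0$.
* We have $Ae_s=\alpha\ell+Ne_s$. Its component along $\ell$ is at least $\alpha-\ln k\ge|Ne_s|$, which bounds its orthogonal component. So $Ae_s\in L=L^*$, and likewise $A^*e_s\in L^*$.
* For unit vectors $f,g\in L$, we have $\langle f,Ag\rangle\ge\alpha|w|/2-3\sqrt n>0$, because $|w|\to\infty$.

Thus $\mathcal L$ accepts $A$ with probability tending to one.

*Relative entropy of $A$.* In the basis $u_s$, for $s\ge2$,
$$
\langle u_s,\Sigma u_s\rangle=\frac{1+e^{-2\delta_s}-2e^{-(1+\kappa)\delta_s}}{\kappa(1-e^{-2\delta_s})}=1-\frac{\kappa^2-1}{2\kappa}\delta_s+O(\delta_s^2).
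$$
Hence $\operatorname{tr}\Sigma=n-\frac{\kappa^2-1}{2\kappa}\ln k+O(1)$. Taking the ratio of the two Gram determinants gives
$$
\ln\det\Sigma=-\ln\kappa+\sum_s\ln\frac{1-e^{-2\kappa\delta_s}}{\kappa(1-e^{-2\delta_s})}=-(\kappa-1)\ln k+O(1).
$$
The operator $A$ is normally distributed with covariance $\Sigma\otimes\Sigma$. Therefore
$$
\begin{aligned}
D(A\|G)&=\tfrac12\big\{\alpha^2|w|^2+(\operatorname{tr}\Sigma)^2-n^2-2n\ln\det\Sigma\big\}\\
&=\Big\{\frac{(1+\eta)^2}{4\kappa}+\frac{(\kappa-1)^2}{2\kappa}\Big\}k\ln k+O(k).
\end{aligned}
$$
For $\kappa=\sqrt{3/2}$, the coefficient tends to $c_*$ as $\eta\downarrow0$. The first inequality in (7) completes the proof. ∎

### Proof of Theorem 2(3)

Put $\nu_s=F_s(1-F_s)$. Let $g_s$ be the centred indicator of the categories above $s$, divided by $\nu_s$. The $g_s$ are a basis generating $M$. So $TM\subset M$ exactly when the matrix of $T$ in this basis is non-negative. The passage from an orthonormal basis to this one acts on matrices by conjugation, which preserves Lebesgue measure.

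The coefficient of $g_s$ in a score $f$ is $\nu_s\{f(s+1)-f(s)\}$. The entries of the matrix therefore sum to $\langle a,Tb\rangle$, where $a(i)=k(\nu_{i-1}-\nu_i)$ and $b=\sum_sg_s$.

The value $a(i)$ is the average of $2u-1$ over $[(i-1)/k,i/k]$, so $|a|^2\le1/3$. The increments of $b/k$ are $1/i+1/(k-i)$. These are the increments of the expected order statistics in a standard logistic sample of size $k$. Jensen's inequality thus gives $|b|^2\le k^2\pi^2/3$.

With $t=3/\pi$, completing the square yields
$$
-\tfrac12|T|^2\le\tfrac12t^2|a|^2|b|^2-t\langle a,Tb\rangle\le\tfrac12k^2-t\langle a,Tb\rangle .
$$
Integrating over the non-negative matrices gives
$$
\omega_k\le(2\pi)^{-n^2/2}e^{k^2/2}t^{-n^2}=e^{k^2/2}(\pi/18)^{n^2/2}.
$$
Finally, $\frac12\ln(\pi e/18)<-0.37$. ∎

### Proof of Corollary 1

For part 1, the cone $S=\{T:TC\subset C\}$ satisfies (9), because $Te_s\in C$ and $T'^*e_t\in C^*$. Suppose that $P(\Theta_0+G\in S)$ stays bounded away from zero along a subsequence. By (11), both $|\Theta-\Theta_0|$ and $D(A-\Theta\|G)$ are bounded there. Lemma 1, with its $\epsilon$ tending slowly to zero, forces $y\to1$. Hence $|\Theta_0|^2\ge(\frac12-o(1))k\ln k$.

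For part 2, use the acceptance argument in the proof of Theorem 2(2) with $\kappa=1$ and $\eta$ small. Then $N=G$, and the mean has squared norm $(1+\eta)^2n|w|^2$.

Part 3 follows from Theorem 2(3) and the second inequality in (7). ∎

### Proof of Theorem 3

Call a family of closed convex cones $(C_p)$ *admissible* if $M_p\subset C_p\subset C_p^*$ for every $p$, and $KC_q\subset C_p$ for every doubly monotone $K:H_q\to H_p$. Products and adjoints of doubly monotone maps are doubly monotone. Taking adjoints shows that an admissible family also satisfies $KC_q^*\subset C_p^*$.

**Lemma 2.** *The family $B^0$ is admissible.*

*Proof.* Invariance is immediate from (3). For $m\in M_p$, take $q$ binary and $K=m\otimes w_q$. This map is doubly monotone and sends $w_q$ to $m$. Hence $M_p\subset B_p^0$.

Let $K:H_q\to H_p$ be doubly monotone, and put $\beta=\langle w_p,Kw_q\rangle$. By (2), $|Kw_q|\le\beta$ and $|K^*w_p|\le\beta$. The operator $K^*K$ preserves $M_q$, which has interior points. Power iteration therefore gives a leading unit eigenvector $m\in M_q$, as in Schriever (1983). Using (2) again,
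$$
\|K\|=|Km|\le\langle w_p,Km\rangle\le|K^*w_p|\le\beta .
$$
For $|g|,|g'|\le1/3$, it follows that
$$
\langle w_p+g',K(w_q+g)\rangle\ge\beta\big(1-\tfrac23-\tfrac19\big)\ge0 .
$$
The inner product of any two generators in (3) has this form. Hence $B^0_p\subset(B^0_p)^*$. ∎

**Lemma 3.** *The families $B^i$ are admissible and increase with $i$. Their limit $B$ is admissible and satisfies $B_p=B_p^*$.*

*Proof.* Suppose that $B^i$ is admissible. Taking $v=0$ in (4) gives $B^i_p\subset B^{i+1}_p$. Doubly monotone maps preserve both conditions in (4), so $B^{i+1}$ is invariant.

Let $(x,v,t)$ and $(x',v',t')$ satisfy (4), and put $\Phi(a,b)=\langle x+av,x'+bv'\rangle$. By duality, $\Phi$ is non-negative at $\pm(1/t,t')$ and at $\pm(t,1/t')$. Put $\theta=(t+t')/(1+tt')$, which lies in $(0,1]$. Comparing the coefficients of $1$, $a$, $b$ and $ab$ verifies the identity
$$
\begin{aligned}
2(t+t')\Phi(1,1)={}&t\,\{(1+\theta)\Phi(1/t,t')+(1-\theta)\Phi(-1/t,-t')\}\\
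&+t'\,\{(1+\theta)\Phi(t,1/t')+(1-\theta)\Phi(-t,-1/t')\}.
\end{aligned}
$$
Thus $\langle x+v,x'+v'\rangle\ge0$, and $B^{i+1}$ is admissible. Admissibility passes to the closure of an increasing union, so $B$ is admissible.

Suppose that $B_p\ne B_p^*$. Both cones have interior points, so some interior point of $B_p^*$ lies outside $B_p$. Join it to an interior point $a$ of $B_p$. The segment meets the boundary of $B_p$ at a point $z$ that is interior to $B_p^*$.

Fix $t>1$ close to one. For $z'$ interior to $B_p$ and close to $z$, put $x=z'+a$ and $v=t(z'-a)$. The vectors $x\pm v/t$ are $2z'$ and $2a$. They are interior to $B_p$, so by convexity they lie in some $B^i_p$. The vectors $x\pm tv$ are close to $2z$ and $2a$, so they lie in $B_p^*\subset(B^i_p)^*$. By (4),
$$
x+v=(1+t)z'-(t-1)a\in B_p .
$$
Letting $z'\to z$ gives $(1+t)z\in B_p+(t-1)a$. This makes $z$ interior to $B_p$, a contradiction. ∎

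*Properties for tables.* By Lemma 3, $B$ is a self-dual cone system. Theorem 1 gives parts 1 and 2 and symmetry. Admissibility gives part 3.

The map $f(i)\mapsto-f(k+1-i)$ is a doubly monotone isometry onto the scores of the reversed margin. Composing $T$ with such maps gives the table of $(-X,-Y)$.

The scores of a grouped variable embed in the original scores. This inclusion is doubly monotone, since its adjoint averages over intervals. Composing $T$ with such inclusions and their adjoints gives the grouped tables. So the class is preserved by reversal and by grouping. In particular, the two clauses of Definition 4 agree for tables.

*Properties for real variables.* PQD, symmetry, reversal and recoding follow directly from Definition 4. Part 3 follows because grouping preserves stochastic monotonicity.

Suppose that $(X,Y)$ and $(Y,Z)$ have the property and that $X\perp Z\mid Y$. Let $X'$ and $Z'$ be finite groupings, with scores $f$ and $g$ in their respective cones $B$. Let $Y_j$ be increasingly fine finite groupings that generate $\sigma(Y)$. Martingale convergence gives
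$$
\operatorname{cov}\{f(X'),g(Z')\}=\lim_jE\big[E\{f(X')\mid Y_j\}\,E\{g(Z')\mid Y_j\}\big].
$$
Both conditional expectations lie in the self-dual cone of $Y_j$, so the limit is non-negative. This proves transitivity.

If $(X,Y)$ lacks the property, some grouping $(X',Y')$ lacks it. Attach the binary variables of Theorem 1 to $X'$ and $Y'$. The pairs $(X',X)$ and $(Y,Y')$ are comonotone. Transitivity shows that $(W,X)$ and $(Y,Z)$ have the property, which proves part 2.

Finally, let $(X_j,Y_j)$ have the property and converge in distribution to $(X,Y)$. Using independent randomization at atoms, write $X_j$ and $Y_j$ as quantile transforms of uniform variables $U_j$ and $V_j$. The chain $U_j,X_j,Y_j,V_j$ has comonotone outer links, so $(U_j,V_j)$ has the property. A subsequence converges to some $(U,V)$. Each grouping of $(U,V)$ is a limit of accepted tables with fixed margins, so $(U,V)$ has the property. Quantile functions converge at their continuity points, so $(X,Y)$ is distributed as a non-decreasing recoding of $(U,V)$. This completes part 4.

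*The acceptance proportion.* Theorem 2(1) gives $\lambda_k\ge c_*-o(1)$. For the other direction, take the uniform margin and divide the cut points into the sets
$$
I_j=\{s:j\le\sigma_s<j+1\},\qquad j\in\mathbb Z .
$$
There are $O(\ln k)$ non-empty sets, of sizes $d_j\le e^2ke^{-2|j|}$. Sums below run over these sets. Let $\Pi_j$ project onto the span of $\{u_s:s\in I_j\}$, so that $\sum_j\Pi_j=I$.

Group the categories by retaining the cut points in $I_j$ and the preceding cut point, if there is one. The grouped scores include the range of $\Pi_j$. Let $w_j\in H$ be the maximin score of this grouping.

The retained cut points have $\sigma_s\in[j-1,j+1]$, so $|w_j|^2\le2$ by (8). Moreover, $w_j$ is a non-negative combination of the retained $e_s$, with coefficients summing to $|w_j|^2$. By (1),
$$
\langle w_i,w_j\rangle\le4e^{2-|i-j|},\qquad\text{and so}\qquad\Big|\sum_jw_j\Big|^2=O(\ln k).
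$$
By (3), $w_j+g\in B$ whenever $g$ is in the range of $\Pi_j$ and $|g|\le1/3$. Self-duality therefore gives
$$
|\Pi_jx|\le3\langle w_j,x\rangle\qquad(x\in B). \tag{12}
$$

Put $a_j=\sqrt{d_j}+\sqrt{\ln k}$, so that $\sum_ja_j=O(\sqrt k)$. By (F4), with probability tending to one, $\|\Pi_iG\Pi_j\|\le a_i+a_j$ for all $i,j$. Define
$$
\Theta=9\sum_{i,j}(a_i+a_j)\,w_i\otimes w_j .
$$
On that event, (12) gives $|\langle x',Gx\rangle|\le\langle x',\Theta x\rangle$ for all $x,x'\in B$. Hence $\Theta+G$ maps $B$ into $B^*=B$. Also,
$$
|\Theta|\le18\Big|\sum_ia_iw_i\Big|\,\Big|\sum_jw_j\Big|=O\big(\sqrt{k\ln k}\big).
$$
The second inequality in (7) now gives $\lambda_k=O(1)$. ∎

The argument for (12), applied without grouping, gives $|x|\le3\langle w_p,x\rangle$ on $B_p$ for every margin. Under (5), $\langle x',Tx\rangle$ is therefore non-negative for $x'\in B_p$ and $x\in B_q$. This proves that (5) is sufficient.

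### Proof of Corollary 2

Let $T$ and $T'$ be the two marginal tables. For non-decreasing scores $f$ and $g$,
$$
\operatorname{cov}\{f(X),g(Z)\}=E\big[\operatorname{cov}\{f(X),g(Z)\mid Y\}\big]+\langle f,TT'g\rangle .
$$
The first term is non-negative by assumption, and the second because $TT'$ is PQD. ∎

## References

Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *Ann. Math. Statist.* **34**, 1347–1369.

Ansari, J. and Ritter, M. (2024). Comparison results for Markov tree distributions. arXiv:2404.17441.

Barker, G. P. and Foran, J. (1976). Self-dual cones in Euclidean spaces. *Linear Algebra Appl.* **13**, 147–155.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389.

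Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* **19**, 373–405.

Carter, J. S. (2022). A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Fathi, M. (2018). A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.* **23**. arXiv:1806.06389.

Fuchs, S. and Wang, Y. (2026). An MTP₂ property for conditional distributions. arXiv:2607.24394.

Jiang, Z., Ding, P. and Geng, Z. (2015). Qualitative evaluation of associations by the transitivity of the association signs. *Statistica Sinica* **25**. arXiv:1405.4258.

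Keilson, J. and Kester, A. (1977). Monotone matrices and monotone Markov processes. *Stochastic Process. Appl.* **5**, 231–241.

Kimeldorf, G. and Sampson, A. R. (1989). A framework for positive dependence. *Ann. Inst. Statist. Math.* **41**, 31–45.

Langford, E., Schwertman, N. and Owens, M. (2001). Is the property of being positively correlated transitive? *Amer. Statist.* **55**, 322–325.

Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist.* **37**, 1137–1153.

Milman, V. and Rotem, L. (2017). Non-standard constructions in convex geometry: geometric means of convex bodies. In *Convexity and Concentration*, 361–390. Springer.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211–227.

Rodman, L., Seyalioglu, H. and Spitkovsky, I. M. (2010). On common invariant cones for families of matrices. *Linear Algebra Appl.* **432**. arXiv:0903.0444.

Schriever, B. F. (1983). Scaling of order dependent categorical variables with correspondence analysis. *Int. Statist. Rev.* **51**, 225–237.

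Siburg, K. F. and Strothmann, C. (2021). Stochastic monotonicity and the Markov product for copulas. *J. Math. Anal. Appl.* **503**, 125348.
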